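# Existence of the maximum likelihood estimator in the β-model with arbitrary parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from above and below the probability that the maximum likelihood estimator (MLE) of the β-model fails to exist. The bounds are explicit in the edge probabilities. They hold for every parameter vector, every network size and every common number of observations per pair of nodes. For any sequence of models they give a sufficient and a necessary condition for existence that differ only by an arbitrarily small change in an exponent. The two conditions coincide when the parameters, listed by absolute value, change sign a bounded number of times. As applications, we find the optimal order of the margins that the expected degree sequence must keep from the facets of the polytope of degree sequences, and the exact threshold for equally spaced parameters.

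*Keywords:* β-model, maximum likelihood estimator, polytope of degree sequences, random graphs, sharp threshold.

## 1. Introduction

The β-model is the exponential family of random graphs whose sufficient statistic is the degree sequence. It has one parameter per node, and all of them are estimable only when the MLE exists. It is therefore important to know for which parameter values this is likely.

Chatterjee, Diaconis and Sly (2011) proved that the MLE exists with high probability when the parameters are bounded, and Yan and Xu (2013) allowed them to grow slowly. Rinaldo, Petrović and Fienberg (2013), henceforth RPF, showed that the MLE exists exactly when the normalized degree sequence is interior to the polytope of degree sequences. Their Theorem 5.1 deduces that existence is likely if the expected degree sequence is far from every facet. Vojnović and Wang (2026) extended that theorem to unequal numbers of observations. They also found, up to a constant, the number of observations needed in the worst case over edge probabilities in $[\eta,1-\eta]$. Sparse networks have further been treated with other estimators; see Chen, Kato and Leng (2021), Shao et al. (2021) and Feng et al. (2026).

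These guarantees for the MLE are sufficient conditions, or are optimal only over a class of parameters. In this article we treat each parameter vector individually. Our contributions are the following.

- We give upper and lower bounds on the probability of nonexistence, with no assumption on the parameters. Besides the expected number of nodes of extreme degree, the bounds involve only $n-1$ explicit products of edge probabilities, where $n$ is the number of nodes. This addresses a problem raised in Section 6 of RPF, which asks for conditions on the edge probabilities themselves.
- We improve Theorem 5.1 of RPF in its own terms. With one observation per pair, the margin required at a facet drops from as much as $n^{3/2}\sqrt{\log n}$ to any order above $\sqrt n$, and the margin required of the degrees drops from $\sqrt{n\log n}$ to $\log n$. Neither order can be lowered.
- For equally spaced parameters we locate the threshold, including its constant. It occurs when $\max_i|\beta_i|$ is of order $n/\sqrt{\log n}$.

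Section 2 fixes the model and Section 3 describes nonexistence in terms of cuts. Section 4 contains the main results, two examples and a comparison with earlier work. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2. The β-model

Let $n\ge4$, $N\ge1$ and $[k]=\{1,\dots,k\}$. We label the nodes so that $\beta_1\le\dots\le\beta_n$ and put
$$p_{ij}=\sigma(\beta_i+\beta_j),\qquad q_{ij}=1-p_{ij},\qquad \sigma(t)=\frac{e^t}{1+e^t},$$
using this notation also for $i=j$. Each pair of distinct nodes undergoes $N$ Bernoulli trials with success probability $p_{ij}$, and all trials are independent. Let $X_{ij}=X_{ji}$ be the number of successes and $d_i=\sum_{j\ne i}X_{ij}$. Write $\bar d_i=\sum_{j\neq i}p_{ij}$.

We denote by $Q$ the probability that the likelihood has no maximizer in $\mathbb R^n$. A node is *extreme* if $d_i\in\{0,N(n-1)\}$. The expected number of extreme nodes is
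$$\lambda=\sum_i\Big(\prod_{j\ne i}q_{ij}^N+\prod_{j\ne i}p_{ij}^N\Big).$$

By Theorem 3.1 of RPF, the MLE exists if and only if $d/N$ is interior to the polytope $P_n$ of degree sequences. The facets of $P_n$ are given by $0\le y_i\le n-1$ and
$$g(S,T,y):=|S|(n-1-|T|)-\sum_{i\in S}y_i+\sum_{i\in T}y_i\ge0,\qquad (S,T)\in\mathcal P.$$
Here $\mathcal P$ consists of the pairs of disjoint nonempty sets with $|S\cup T|\notin\{n-2,n-1\}$; see Mahadev and Peled (1995).

## 3. Nonexistence of the MLE and cuts

A *cut* is a set $T$ with $\varnothing\ne T\subsetneq[n]$. A node $l$ is *empty to* a set $A$ if $X_{lj}=0$ for all $j\in A\setminus\{l\}$. It is *full to* $A$ if $X_{lj}=N$ for all such $j$. Define the event
$$\mathcal C_T=\{\text{every node is empty to }T\text{ or full to }T^c\}.$$
The following restatement of the criterion of RPF parallels the condition of Ford (1957) for paired comparisons.

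**Lemma 3.1.** *The MLE fails to exist if and only if $\mathcal C_T$ occurs for some cut $T$.*

For a cut $T$ and a node $l$, let
$$u_l=\prod_{j\in T\setminus\{l\}}q_{lj}^N,\qquad v_l=\prod_{j\in T^c\setminus\{l\}}p_{lj}^N,\qquad f_l=u_l+v_l-u_lv_l .$$
Thus $f_l$ is the probability that $l$ meets the requirement of $\mathcal C_T$. Set
$$\rho(T)=\prod_{l=1}^nf_l,\qquad \rho_k=\rho([k])\quad(1\le k<n),\qquad \rho_*=\max_k\rho_k .$$

Neighbouring cuts $[k]$ may describe nearly the same event, so we group them. Let
$$\nu(i)=\#\{j\in[n]:\beta_i+\beta_j<0\}.$$
A *run* is a maximal interval of $[n]$ on which $\nu$ is constant, and $R$ is the number of runs. If the $|\beta_i|$ are distinct and nonzero, then $R-1$ is the number of sign changes among the parameters listed by absolute value. In all cases $R$ is at most the number of distinct values of $\beta$.

Number the runs from left to right. Let $\rho_{(r)}$ be the largest $\rho_k$ for which $k$ or $k+1$ lies in the $r$th run, and define
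$$Z(s)=\sum_{r=1}^R\rho_{(r)}^{\,s}.$$

## 4. Existence of the MLE: two-sided finite sample bounds

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every $\varepsilon\in(0,1)$ and all $n$, $N$ and $\beta$,*
$$c_\varepsilon\min\{1,\ \lambda+Z(1+\varepsilon)^C\}\ \le\ Q\ \le\ \lambda+C_\varepsilon Z(1-\varepsilon)^c,$$
*where $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$. Moreover, for every $\delta>0$ we have $Q>1-\delta$ whenever $\lambda+Z(1+\varepsilon)$ exceeds a constant depending only on $\varepsilon$ and $\delta$.*

The next corollary is immediate, since $\rho_*^s\le Z(s)\le R\rho_*^s$.

**Corollary 4.2.** *Consider any sequence of triples $(n,N,\beta)$.*

1. *If $\lambda+Z(1-\varepsilon)\to0$ for some $\varepsilon\in(0,1)$, then $Q\to0$.*
2. *If $Q\to0$, then $\lambda+Z(1+\varepsilon)\to0$ for every $\varepsilon\in(0,1)$.*
3. *If $\lambda+Z(1+\varepsilon)\to\infty$ for some $\varepsilon\in(0,1)$, then $Q\to1$.*
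4. *If $R$ is bounded, then $Q\to0$ if and only if $\lambda\to0$ and $\rho_*\to0$.*

In terms of the expected degree sequence we obtain the following.

**Corollary 4.3.** *Let $w\ge1$ and suppose that*

(i) $N\min_i\min\{\bar d_i,\,n-1-\bar d_i\}\ge\log n+w$,

(ii) $N\min_{(S,T)\in\mathcal P}g(S,T,\bar d)\ge\sqrt{wn}+w$.

*Then $Q\le Ce^{-cw}$, with absolute constants $c,C>0$.*

### 4.1. Two examples

Condition (i) cannot be weakened in general. If $N=1$ and all the parameters are equal, with $\bar d_i=\log n+O(1)$, then $\lambda$ stays away from zero, and so does $Q$. Our first example shows that (ii) cannot be weakened either, even when extreme nodes play no role.

**Proposition 4.4.** *Fix $\kappa\ge1$, and let $N=1$ and $n=3m$. Give $m$ nodes each the parameters $-3\theta$, $\theta$ and $3\theta$, where $\sigma(-2\theta)=\kappa m^{-3/2}$. For large $m$, all $\bar d_i$ and $n-1-\bar d_i$ are at least $m/2$, and $g(S,T,\bar d)\ge\kappa\sqrt m/5$ for all $(S,T)\in\mathcal P$. Nevertheless $\liminf_m Q>0$.*

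In the second example every node is a run of its own, and the threshold results from the competition between the number of runs and the size of $\rho_k$.

**Proposition 4.5.** *Let $N=1$ and*
$$\beta_i=\frac{i-(n+1)/2}{\sqrt{\gamma\log n}},\qquad \gamma_*=\frac{2}{3\zeta(3)},$$
*with $\gamma>0$ fixed. Then $Q\to0$ if $\gamma>\gamma_*$, and $Q\to1$ if $\gamma<\gamma_*$. In both cases $\lambda\to0$.*

### 4.2. Comparison with previous work

Theorem 5.1 of RPF requires $\bar d_i$ and $n-1-\bar d_i$ to exceed $2\sqrt{c\,n\log n/N}$, and $g(S,T,\bar d)$ to exceed $|S\cup T|\sqrt{c\,n\log n/N}$, for some $c>1/2$. For large $n$, these hypotheses imply those of Corollary 4.3 with $w=\frac14\log n$. The margins in Theorem 3.1 of Vojnović and Wang (2026) have the same order as those of RPF. Both results control the largest fluctuation of a degree, whereas we estimate the probabilities of the forbidden patterns directly.

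Theorem 3.8 of Vojnović and Wang also works with forbidden patterns. For graphs, it shows that $Nn\eta\ge C\log n$ suffices when all $p_{ij}\in[\eta,1-\eta]$. Under that assumption, Lemma 6.1(a) below gives $\rho_k\le e^{-N\eta(n-2)/8}$, so Theorem 4.1 recovers the condition up to its constant. Their results cover hypergraphs and incomplete designs, which ours do not. On the other hand, none of these conditions applies in Proposition 4.5. There $\eta$ is of order $e^{-n/\sqrt{\gamma\log n}}$ and the smallest expected degree is of order $\sqrt{\log n}$.

For the Bradley–Terry model, Bong and Rinaldo (2022) give a sufficient condition for existence in terms of the Fisher information. The idea of comparing a failure probability with that of the most likely cuts is familiar from network reliability; see Karger (1999). A union bound over facets is too wasteful here, because a single sample can lie on exponentially many of them.

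## 5. Discussion and extensions

Theorem 4.1 separates two causes of nonexistence. The term $\lambda$ accounts for extreme nodes. The sum $Z$ accounts for the remaining patterns, which can dominate when some edge probabilities are near zero and others are near one.

Two questions remain open. When $R$ is unbounded, we do not resolve the window between the exponents $1-\varepsilon$ and $1+\varepsilon$. In addition, our reduction to the cuts $[k]$ relies on every pair being observed the same number of times, and general designs will need a different family of cuts.

## 6. Proofs

### 6.1. Preliminaries

We write $c,C$ for positive constants that may change from line to line. We use two standard inequalities for events determined by independent variables.

- Events that are all nonincreasing in those variables are positively correlated (Harris, 1960).
- If each variable is involved in at most two of the events $A_l$, then $\mathbb P(\bigcap A_l)\le\prod\mathbb P(A_l)^{1/2}$ (Finner, 1992).

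**Proof of Lemma 3.1.** The polytope $P_n$ is the full-dimensional Minkowski sum of the segments $[0,e_i+e_j]$. So the MLE fails to exist if and only if there is $\xi\neq0$ such that $X_{ij}=N$ whenever $\xi_i+\xi_j>0$, and $X_{ij}=0$ whenever $\xi_i+\xi_j<0$.

If such a $\xi$ is constant, then every $\mathcal C_T$ occurs. Otherwise let $\theta=\max_j\xi_j$ and $T=\{j:\xi_j<\theta\}$. A node $l$ is empty to $T$ if $\xi_l+\theta\le0$, and full to $T^c$ if $\xi_l+\theta>0$.

Conversely, assume $\mathcal C_T$. Let $S$ be the set of nodes that are full to $T^c$, and let $\xi=1_S-1_T$. The identity
$$\xi_i+\xi_j=(1_S(i)-1_T(j))+(1_S(j)-1_T(i))\tag{1}$$
shows that $\xi$ has the required property. Also $\xi\ne0$, since $S=T$ would force both $X_{ij}=N$ and $X_{ij}=0$ for $i\in T$, $j\notin T$. ∎

In proving Theorem 4.1 we may assume that $\beta_i+\beta_j\ne0$ for all $i,j$. Indeed, adding a small positive number to all the parameters preserves $\nu$, and the other quantities are continuous. Replacing $\beta$ by $-\beta$, $X_{ij}$ by $N-X_{ij}$ and $T$ by $T^c$, and reversing the labels, preserves $Q$, $\lambda$ and $Z$. We refer to this as *symmetry*.

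The function $\nu$ is nonincreasing, and
$$p_{ij}<1/2\iff j\le\nu(i)\iff i\le\nu(j).$$
It follows that an index $1\le e<n$ is an *endpoint*, meaning the last element of a run, if and only if it is a value of $\nu$. Let $z$ be the number of negative parameters. Then $\nu(i)\ge z$ for $i\le z$ and $\nu(i)\le z$ for $i>z$. Each run lies in $[z]$ or in its complement, and we call it negative or positive accordingly.

For a cut $T$, define the *rates*
$$a_l=a_l(T)=N\sum_{j\in T\setminus\{l\}}p_{lj},\qquad b_l=b_l(T)=N\sum_{j\in T^c\setminus\{l\}}q_{lj}.$$
Put
$$m(a,b)=\min\{a,b,ab\},\qquad \Phi(T)=\sum_lm(a_l,b_l).$$
The function $m$ is nondecreasing and 1-Lipschitz in each argument.

**Lemma 6.1.**

(a) *If $0\le u\le e^{-a}$ and $0\le v\le e^{-b}$, then $u+v-uv\le e^{-m(a,b)/4}$. In particular $\rho(T)\le e^{-\Phi(T)/4}$.*

(b) *For every cut, $\mathbb P(\mathcal C_T)\le\rho(T)^{1/2}$ and $\mathbb P(\mathcal C_T)\le\mathbb P(\mathcal C_{[|T|]})$.*

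(c) *Consider a product of factors $f_l=u_l+v_l-u_lv_l$, with $u_l,v_l\in[0,1]$, whose value is at least $e^{-y}$. Replace some factors having $v_l\le e^{-2y}/4$ by $u_l$, and some having $u_l\le e^{-2y}/4$ by $v_l$. The product decreases by a factor of at most two.*

*Proof.* (a) Assume $a\le b$. If $a\le2$, then $(1-e^{-a})(1-e^{-b})\ge a\min\{1,b\}/4=m(a,b)/4$. If $a>2$, then $u+v\le2e^{-a}\le e^{-a/2}$.

(b) The first bound is Finner's inequality. For the second, let $j\in T$ and $j'\notin T$ with $j'<j$. On $\mathcal C_T$ we have $X_{lj}\le X_{lj'}$ for all other nodes $l$, so $d_j\le d_{j'}$. Exchanging the labels $j$ and $j'$ multiplies the probability of such a sample by $e^{(\beta_j-\beta_{j'})(d_{j'}-d_j)}\ge1$. Repeated exchanges turn $T$ into $[|T|]$.

(c) If $v_l\le e^{-2y}/4$, then $1-u_l\le2(1-f_l)$. Hence
$$\frac{u_l}{f_l}=1-\frac{v_l(1-u_l)}{f_l}\ge1-\tfrac12e^{-y}(1-f_l).$$
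The other replacement is analogous. Finally, $\sum_l(1-f_l)\le y$ and $ye^{-y}\le1$. ∎

The next lemma converts the rates into lower bounds on probabilities.

**Lemma 6.2.** *Let $T$ be a cut and $t=|T|$.*

(a) *There is $k\in\{0,\dots,n\}$ such that at most $C\Phi(T)$ endpoints lie strictly between $k$ and $t$, and such that $\rho_k\ge e^{-C\Phi(T)}$ if $0<k<n$.*

(b) *For any nodes $i,i'$, we have $\max_k\mathbb P(\mathcal C_{[k]})\ge e^{-C(\Phi(T)+b_i(T)+a_{i'}(T))}$.*

(c) *We have $Q\ge c\rho_*^C$.*

*Proof.* Call the less likely outcome of a trial an *upset*. The event "$l$ is empty to $T$" is *natural* if it forbids only upsets. In that case its probability is at least $e^{-2a_l}$; otherwise $a_l>N/2$. The same applies to "$l$ is full to $T^c$" and $b_l$. Harris's inequality applies to natural events and their unions.

If both events for $l$ are natural, then
$$f_l\ge e^{-8m(a_l,b_l)}.\tag{2}$$
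To see this, use $f_l\ge e^{-2\min\{a_l,b_l\}}$ when $\max\{a_l,b_l\}\ge1/4$, and $f_l\ge1-4a_lb_l$ otherwise.

*Case 1: $\Phi(T)<N/4$.* Every node has a natural event, since otherwise $m(a_l,b_l)\ge N/4$. If it has only one, the rate of that event is at most $2m(a_l,b_l)$. Thus $\mathbb P(\mathcal C_T)\ge e^{-8\Phi(T)}$. By Lemma 6.1(b), parts (a) and (b) hold with $k=t$.

*Case 2: $\Phi(T)\ge N/4$.* Define $a_l^\circ$, $b_l^\circ$ and $\Phi^\circ$ by including the terms $j=l$. This at most doubles a rate, except that for $l=\max T$ and $l=\min T^c$ it may add up to $N$. Hence $\Phi^\circ\le10\Phi(T)$. Choose $\tau$ and $\mu$ such that
$$\sum_{j\in T}\sigma(\tau+\beta_j)=\sum_{j\notin T}\sigma(-\tau-\beta_j)=\mu,$$
and let $[k]=\{j:\tau+\beta_j<0\}$. Both $[k]\setminus T$ and $T\setminus[k]$ have at most $2\mu$ elements.

For $\beta_l\le\tau$ we have $e^{\beta_l-\tau}N\mu\le a_l^\circ\le N\mu\le b_l^\circ$, and $p_{lj}\le e^{\beta_l-\tau}$ for $j\le k$. With the analogous facts for $\beta_l>\tau$, this gives
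$$N\sum_{j\le k}p_{lj}\le3a_l^\circ\quad(\beta_l\le\tau),\qquad N\sum_{j>k}q_{lj}\le3b_l^\circ\quad(\beta_l>\tau).\tag{3}$$
The corresponding events, "$l$ is empty to $[k]$" and "$l$ is full to $[k]^c$", are natural.

If $\max\{a_l^\circ,b_l^\circ\}\ge1/2$, the rate in (3) is at most $6m(a_l^\circ,b_l^\circ)$. Otherwise $\mu<1/2$, so $T=[k]$, both events for $l$ are natural, and (2) applies. Thus $\mathbb P(\mathcal C_{[k]})\ge e^{-C\Phi(T)}$ when $0<k<n$.

If $e$ is an endpoint with $t<e<k$, take $l$ with $\nu(l)=e$. Then $\beta_l>\tau$ and $[e]\not\subset T$, so $a_l^\circ\ge b_l^\circ\ge1/2$. Similarly, $k<e<t$ gives a node with $b_l^\circ\ge a_l^\circ\ge1/2$. So there are at most $4\Phi^\circ$ such endpoints, and (a) follows.

It remains to prove (b) when $k\in\{0,n\}$. We treat $k=0$, the other case being analogous. Here $\mu\ge t/2\ge1/2$.

- If $\beta_1+\beta_n<0$, then all $\beta_l\le\tau$. The event $d_1=0$ is natural, has rate at most $\sum_la_l^\circ\le2\Phi^\circ$, and implies $\mathcal C_{[1]}$.
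- If $\beta_1+\beta_n>0$, the event $d_n=N(n-1)$ is natural and implies $\mathcal C_{[n-1]}$. Its rate is at most $3b_n^\circ$. This follows from (3) if $\beta_n>\tau$, and from $N\sum_{j\in T}q_{nj}\le Nt/2\le b_n^\circ$ otherwise. Finally, $b_n^\circ\le b_i+N\le b_i+4\Phi(T)$.

(c) Let $\rho_k=\rho_*=e^{-y}$, so that $\Phi([k])\le4y$. If some $v_i$ and some $u_{i'}$ exceed $e^{-2y}/4$, then $b_i,a_{i'}\le2y+2$ and (b) applies. Otherwise, by symmetry, assume that all $v_l\le e^{-2y}/4$. Lemma 6.1(c) then gives $\mathbb P(d_1=0)\ge\prod_lu_l\ge\rho_*/2$. ∎

### 6.2. Distant cuts are nearly independent

Let $y\ge y_0$, where $y_0$ is a large absolute constant, and let $\Delta=\lceil8y\rceil+3$. Call the $r$th run *$y$-cheap* if $\rho_{(r)}\ge e^{-y}$. For $i,i'\le z$, define
$$F^-(i,i')=N\sum_{j\le i}\ \sum_{l\le\nu(i')}e^{\beta_j+\beta_l},\qquad F^+(i,i')=N\sum_{l>\nu(i)}\ \sum_{j\ge i'}e^{-\beta_j-\beta_l}.$$
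Each is the product of a nondecreasing function of $i$ and a nonincreasing function of $i'$.

**Lemma 6.3.** *If $1\le i<i'\le z$ and the interval $[i,i']$ contains at least $y^3$ runs that are $y$-cheap, then $F^\pm(i,i')\le C/y$.*

*Proof.* Suppose that $\rho_k\ge e^{-y}$ and $\Delta<k\le z-\Delta$, and consider the cut $[k]$. Then $\Phi([k])\le4y$. For $l\le\nu(k+\Delta)$ we have $b_l\ge(\Delta-1)/2>4y$, so $m(a_l,b_l)=a_l$. Likewise $m(a_l,b_l)=b_l$ for $l>\nu(k-\Delta)$.

Now $\sigma(s)\ge e^s/2$ for $s\le0$. Moreover, each diagonal term of $F^-(k,k+\Delta)$ or $F^+(k-\Delta,k+1)$ is dominated by the term in which one index is replaced by $z$. Both sums are therefore at most $16y$, and so
$$F^\pm(k-\Delta,k+\Delta)\le16y.$$

Choose two such indices $k<k'$ with $i\le k-\Delta$ and $k'+\Delta\le i'$, and with at least $y^3/2$ endpoints in $[k+\Delta,k'-\Delta)$. Every $l$ with $\nu(k'-\Delta)<l\le\nu(k+\Delta)$ contributes at least 1 to both $F^\pm(k'-\Delta,k+\Delta)$, and there are at least $y^3/2$ such $l$. By monotonicity and the product form,
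$$F^\pm(i,i')\le F^\pm(k-\Delta,k'+\Delta)=\frac{F^\pm(k-\Delta,k+\Delta)\,F^\pm(k'-\Delta,k'+\Delta)}{F^\pm(k'-\Delta,k+\Delta)}\le\frac{512}{y}.\qquad∎$$

### 6.3. Proof of the lower bounds in Theorem 4.1

*Extreme nodes.* By symmetry, assume that the numbers $\pi_i=\mathbb P(d_i=0)$ sum to at least $\lambda/2$. They are nonincreasing, so $\mu=\sum_{i\le n/2}\pi_i\ge\lambda/6$. Let $h=\lceil n/2\rceil$. For distinct $i,j\le n/2$ we have $\pi_j\le q_{ij}^{Nh}$, whence
$$\mathbb P(d_i=d_j=0)=\pi_i\pi_jq_{ij}^{-N}\le\pi_i\pi_j^{1-1/h}\le\pi_i\big(n^{2/h}\pi_j+1/n\big).$$
The last step follows by distinguishing whether $\pi_j\ge n^{-2}$. The second moment inequality gives
$$Q\ge\frac{\mu}{2+n^{4/n}\mu}.$$
Thus $Q\ge c\min\{1,\lambda\}$. Since $n\ge\lambda/2$, we also have $Q\to1$ uniformly as $\lambda\to\infty$.

*Cuts.* For an integer $x\ge1$, let $M(x)$ be the number of $x$-cheap runs. By symmetry, assume that at least half of them are negative. Let $y\ge\max\{x,y_0\}$ and $D=\lceil2y^3\rceil$. Select every $D$th of the negative $x$-cheap runs, discard the last one selected, and take from each a maximizing index $k$. This gives at least $M(x)/(2D)-2$ indices, all with $\rho_k\ge e^{-x}$ and $\Delta<k\le z-\Delta$.

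For each of these indices, let $A_k\subset\mathcal C_{[k]}$ be the event that:

- each $l\le\nu(k+\Delta)$ is empty to $[k]$;
- each $l>\nu(k-\Delta)$ is full to $[k]^c$;
- each remaining node satisfies one of these two conditions.

The first group contains $[z]$. Hence all the requirements are nonincreasing in the pairs that meet $[k]$ and nondecreasing in the other pairs. In the first group $v_l\le2^{1-\Delta}$, and in the second $u_l\le2^{1-\Delta}$. Harris's inequality and Lemma 6.1(c) give $\mathbb P(A_k)\ge\rho_k/2$.

Let $k<k'$ be selected indices, and put $i=k+\Delta$ and $i'=k'-\Delta$. A pair involved in both $A_k$ and $A_{k'}$ is of one of two kinds.

- It meets $[k]$. Then both of its ends lie in $[\nu(i')]$, so it is counted in $F^-(i,i')$. Both events are nonincreasing in it.
- It does not meet $[k]$. Then it contains a node above $\nu(i)$ and hence avoids $[k']$, so it is counted in $F^+(i,i')$. Both events are nondecreasing in it.

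Let $G$ be the event that no shared pair has an upset. Lemma 6.3 gives $\mathbb P(G)\ge e^{-C/y}$. By monotonicity and conditional independence,
$$\mathbb P(A_k\cap A_{k'})\le\mathbb P(A_k\mid G)\,\mathbb P(A_{k'}\mid G)\le e^{C/y}\,\mathbb P(A_k)\mathbb P(A_{k'}).$$
Therefore $Q\ge\mu'/(1+e^{C/y}\mu')$, where $\mu'=\sum_k\mathbb P(A_k)$.

Suppose now that $Q\le1-\delta$. Take $y=\max\{x,y_\delta\}$, with $y_\delta\ge y_0$ so large that $e^{C/y_\delta}\le1+\delta/2$. Then $\mu'\le2Q/\delta$, and so $M(x)\le C_\delta x^3(1+Qe^x)$. Summing over the integers $x\ge\max\{1,\log(1/\rho_*)\}$ yields
$$Z(1+\varepsilon)\le\sum_xM(x)e^{-(1+\varepsilon)(x-1)}\le C_{\varepsilon,\delta}(\rho_*+Q).$$
Together with the bound for extreme nodes, this proves the last assertion of the theorem. Taking $\delta=1/2$ and using Lemma 6.2(c) gives the left-hand inequality. ∎

### 6.4. Proof of the upper bound in Theorem 4.1

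Fix an integer $L\ge\max\{4,3/\varepsilon\}$. In this subsection multiplicative constants may depend on $L$, but the exponents $c$ are absolute.

The sum over exponentially many cuts will be controlled by the following observation. Suppose that node $i$ is full to $T^c$ while node $i+1$ is empty to $T$. Because $p_{ij}+q_{i+1,j}\le1$, the probability of this event, summed over all $T$, is bounded by a constant.

**Step 1: covering the event of nonexistence.** For a cut $T$ of size $t$, call a node $l$ *low* if $l\le\nu(t)$, and *high* otherwise. Define the random set
$$T^*=\{l\text{ low}:\ l\text{ is empty to }T\}\cup\{l\text{ high}:\ l\text{ is not full to }T^c\}.$$
On $\mathcal C_T$, the nodes in $T^*$ are empty to $T$ and the others are full to $T^c$. If in addition no node is extreme, then $T^*$ is a cut and $\mathcal C_{T^*}$ occurs.

Call a cut $A$ *narrow* if $\max A-\min A^c\le2L$, and *wide* otherwise. Call it a *corner* if $A=[e]$ for an endpoint $e$.

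If $A$ is wide, there are $i\notin A$ with $i+1\in A$, and a set $H$ of $L$ nodes, such that
$$H\subset[i-2L,i-1]\setminus A\qquad\text{or}\qquad H\subset[i+2,i+2L+1]\cap A.$$
To see this, consider the $2L+1$ consecutive nodes starting at $\min A^c$. If more than $L$ of them lie in $A$, let $i+1$ be the first of these, and the second alternative holds. Otherwise, let $i+1$ be the first element of $A$ after the last of these nodes that is not in $A$, and the first alternative holds.

Let $E(T,i,H)$ be the event that all of the following hold:

- $\mathcal C_T$ occurs, $i$ is full to $T^c$, and $i+1$ is empty to $T$;
- the nodes of $H$ are full to $T^c$ if $H$ lies below $i$, and empty to $T$ if $H$ lies above $i+1$;
- node $i$ is not empty to $T$ if $i$ is low, and node $i+1$ is not full to $T^c$ if $i$ is high.

We call the last requirement the *witness condition*.

Suppose that the MLE does not exist and no node is extreme. Apply Lemma 3.1 and, if necessary, replace $T$ once by $T^*$. We obtain a cut $T$ for which $\mathcal C_T$ occurs and either $T^*$ is wide or both $T$ and $T^*$ are narrow. If $T^*=[\nu(t)]$, then $T^*$ is a corner. So one of the following events occurs:

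- **(I)** $\mathcal C_T$, for a corner $T$;
- **(II)** $\mathcal C_T\cap\{T^*\text{ is a narrow cut other than }[\nu(t)]\}$, for a narrow $T$;
- **(III)** $E(T,i,H)$, for a cut $T$ that is not a corner.

For an integer $x\ge1$, let $\mathcal T(r,x)$ consist of the cuts whose size lies in the $r$th run and which satisfy $x-1\le\Phi(T)<x$. Let $Q(r,x)$ be the sum of the probabilities of the events (I)–(III) with $T\in\mathcal T(r,x)$. Then
$$Q\le\lambda+\sum_{r,x}Q(r,x).$$

**Step 2: events (I) and (II).** Each run has at most one corner, and there are at most $C$ narrow cuts of each size. On an event (II), the set $T^*$ differs from $[\nu(t)]$ at a node within distance $2L+1$ of $\nu(t)$. That node is either low and full to $T^c$, or high and empty to $T$.

Either alternative requires at least $\eta(t)-1$ upsets, where $\eta(t)$ is the distance from $t$ to the nearer end of its run. The event (II) therefore has probability at most
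$$\min\{\mathbb P(\mathcal C_T),C2^{-\eta(t)}\}\le C\,\mathbb P(\mathcal C_T)^{1-2/L}\,2^{-2\eta(t)/L}.$$
Summing over $t$, the contribution of (I) and (II) to $Q(r,x)$ is at most
$$C\max_{T\in\mathcal T(r,x)}\mathbb P(\mathcal C_T)^{1-2/L}.\tag{4}$$

**Step 3: summing the witness probabilities.** Fix $(r,x)$. The division into low and high nodes depends only on $r$. Over the cuts in $\mathcal T(r,x)$ that are not corners, let $s_l$ be the maximum of $\min\{1,a_l(T)\}$ if $l$ is low, and the maximum of $\min\{1,b_l(T)\}$ if $l$ is high. We claim that
$$\sum_ls_l\le Cx.\tag{5}$$

If $T$ is not a corner, then $\min T^c$ is at most the endpoint of the $r$th run. So every low node other than $\min T^c$ has $b_l\ge1/2$, and
$$\sum_{l\text{ low}}\min\{1,a_l(T)\}\le2x+1.$$
Put $W(A)=\sum_{j\in A}e^{\beta_j}$. The number $\min\{1,a_l(T)\}$ is within a factor of two of $\min\{1,Ne^{\beta_l}W(T\setminus\{l\})\}$. Choose $T_0$ maximizing $W$ among the cuts under consideration. For all nodes $l$ but at most one, $W(T_0\setminus\{l\})\ge W(T_0)/2$. For such low nodes, $s_l\le4\min\{1,a_l(T_0)\}$.

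This bounds the sum over low nodes. Every high node other than $\max T$ has $a_l\ge1/2$, and the same argument applies with $\sum_{j\notin T}e^{-\beta_j}$ in place of $W(T)$. This proves (5).

**Step 4: a crude bound on (III).** We show that
$$\mathbb P(E(T,i,H))\le C(s_i+s_{i+1})\,\omega(T)\,e^{-(\Phi(T)+b_i(T)+a_{i+1}(T))/16},\qquad\sum_T\omega(T)\le8,\tag{6}$$
for some weights $\omega$ depending on $i$ and $H$.

Fix $h\in H$ and let $V=\{i,i+1,h\}$. Split $V$ into the set $V_1$ of nodes required to be full to $T^c$ and the set $V_0$ of nodes required to be empty to $T$. All of $V_1$ precedes all of $V_0$. These requirements prescribe the outcomes of certain trials, and we may assume that the prescriptions are consistent. Put
$$\Lambda=\sum_{V_1}b_l+\sum_{V_0}a_l.$$

The witness condition asks that at least one trial in a certain set have a specified outcome. The probabilities of these outcomes sum to $a_i$ or to $b_{i+1}$. If this sum exceeds 1, we ignore the condition; otherwise we take a union bound over the witnessing trial. In either case we obtain the factor $s_i+s_{i+1}$ and have fixed at most one trial. That trial can be a prescribed one only if its pair lies inside $V$.

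For $j\notin V$, let
$$\alpha_j=\prod_{l\in V_1}p_{lj}e^{q_{lj}/4},\qquad\alpha_j'=\prod_{l\in V_0}q_{lj}e^{p_{lj}/4},$$
and define
$$\omega(T)=\prod_{j\in T^c\setminus V}\alpha_j^N\prod_{j\in T\setminus V}(\alpha_j')^N.$$
The map $s\mapsto se^{(1-s)/4}$ is increasing on $[0,1]$. Hence, with $\{p,q\}=\{p_{ij},q_{ij}\}$ in a suitable order,
$$\alpha_j+\alpha_j'\le pe^{q/4}+q^2e^{p/2}\le p+q^2+0.3pq+0.65pq^2\le1,$$
where we used $p+q^2=1-pq$. This gives $\sum_T\omega(T)\le8$.

A prescribed trial inside $V$ is counted at most twice in $\Lambda$, and $s\le e^{-(1-s)}$. So the prescribed outcomes, leaving out the witnessing trial, have probability at most $C\omega(T)e^{-\Lambda/4}$.

Now condition on these outcomes and on the witnessing trial, and consider a node $j\notin V$. The conditional probability that $j$ is empty to $T$ is at most $e^{-a_j'}$, where $a'_j$ is $a_j$ less the terms of the trials fixed to be failures. Similarly, the conditional probability that $j$ is full to $T^c$ is at most $e^{-b_j'}$, where we remove the terms of the trials fixed to be successes.

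The removed terms total at most $\Lambda+1$ over all $j$. Also $\sum_{l\in V}m(a_l,b_l)\le\Lambda$. By Lemma 6.1(a) and Finner's inequality, the conditional probability of $\mathcal C_T$ is at most
$$\min\{1,e^{-(\Phi(T)-2\Lambda-1)/8}\}\le e^{-(\Phi(T)-2\Lambda-1)/16}.$$
Multiplying the bounds proves (6), since $\Lambda\ge b_i+a_{i+1}$.

By Lemmas 6.2(b) and 6.1(b), the exponential in (6) is at most $\rho_*^c$. There are at most $C$ sets $H$ for each $i$. So (4), (5), (6) and Lemma 6.1 give, for all $r$ and $x$,
$$Q(r,x)\le Cx\min\{e^{-cx},\rho_*^c\}.\tag{7}$$

**Step 5: the sharp exponent for most runs.** Let $y=Kx$, where $K$ is a large constant depending on $L$, and define $\Delta$ as in Section 6.2. Say that $(r,x)$ is *regular* if the $r$th run is negative, more than $y$ runs precede it, and at least $2y^3$ negative $y$-cheap runs follow it. The mirror image of this situation is also called regular.

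By Lemma 6.2(a), if $\mathcal T(r,x)$ is nonempty, then $r$ is within $y$ runs of an end of $[n]$ or of a $y$-cheap run. So for each $x$ at most $Cy^4$ nonempty classes fail to be regular. By (7), their total contribution is at most
$$C\sum_xx^5\min\{e^{-cx},\rho_*^c\}\le C\rho_*^{c/2}.\tag{8}$$

Now let $(r,x)$ be regular and $T\in\mathcal T(r,x)$. We treat negative runs. The argument does not depend on which witness condition is used, so it applies to positive runs by symmetry. Put
$$\hat\rho=\max_{|r'-r|\le y}\rho_{(r')}.$$
Lemma 6.2(a) gives $\hat\rho\ge e^{-y}$.

For $i\le z+2L$, at most $2L$ endpoints lie in $(\nu(i),z]$, because each endpoint less than $z$ is a value of $\nu$ at a positive node. At least $2y^3$ endpoints lie in $(t,z]$. Hence
$$b_i(T)\ge(\nu(i)-t-1)/2\ge y^3/2\qquad(i\le z+2L).\tag{9}$$
Taking $i=z+1$ and using $\Phi(T)<x$ gives $a_{z+1}(T)<x$. So $T$ contains at most $2x+1$ positive nodes. Let $J=T\cap[z]$ and $k=|J|$. Then $1\le t-2x-1\le k\le t$, and therefore $\rho_k\le\hat\rho$.

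For $l>z$, let $\tilde u_l$ and $\tilde v_l$ be the probabilities that $l$ is empty to $J$ and full to $[z]\setminus J$, respectively. Put
$$\tilde f_l=\tilde u_l+\tilde v_l-\tilde u_l\tilde v_l,\qquad\tilde\rho(J)=\prod_{l>z}\tilde f_l.$$
These events are independent for different $l$. Replacing $J$ by $[k]$ cannot decrease any $\tilde u_l$ or $\tilde v_l$. We claim that
$$\mathbb P(\mathcal C_T)\le\tilde\rho(J)\le\tilde\rho([k])\le C\hat\rho.\tag{10}$$

Only the last inequality needs proof, and we may assume that $\tilde\rho([k])\ge e^{-y}$. Lemma 6.3 gives $F^\pm(k+\Delta,z)\le C$. We compare the factors of $\rho_k$ with those of $\tilde\rho([k])$.

- For $l\le z$, we have $f_l\ge e^{-2a_l}$, and these rates sum to at most $F^-(k+\Delta,z)$.
- For $z<l\le\nu(k+\Delta)$, we have $f_l\ge\tilde u_l$ and $\tilde v_l\le2^{-\Delta}$, so Lemma 6.1(c) applies.
- For $l>\nu(k+\Delta)$, we have $f_l\ge\tilde f_l\prod_{j>z,\,j\ne l}p_{lj}^N$. The product of all these extra factors is at least $e^{-2F^+(k+\Delta,z)}$.

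Thus $\rho_k\ge c\,\tilde\rho([k])$, which proves (10).

Consider next an event $E(T,i,H)$. If $i\le z+2L$, then by (9) the exponential in (6) is at most $e^{-y}\le\hat\rho$.

If $i>z+2L$, then $i$, $i+1$ and the nodes of $H$ are positive. The event $E(T,i,H)$ implies the following events, which involve disjoint sets of pairs:

- the witness condition, which has probability at most $s_i+s_{i+1}$;
- $i$ is full to $T^c\setminus\{i,i+1\}$ and $i+1$ is empty to $T\setminus\{i,i+1\}$, which has a probability $\omega'(T)$ with $\sum_T\omega'(T)\le4$;
- for each other $l>z$, the requirement on the pairs between $l$ and $[z]$.

The last requirement has probability $\tilde f_l$ if $l\notin H$. For $l\in H$, it has probability $\tilde v_l$ if $l<i$, and $\tilde u_l$ if $l>i+1$. Since $\tilde v_l$ is nondecreasing and $\tilde u_l$ is nonincreasing in $l$, this probability is at most
$$\min\{\tilde f_l,\tilde f_i,\tilde f_{i+1}\}\le\tilde f_l^{\,1-2/L}(\tilde f_i\tilde f_{i+1})^{1/L}.$$
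Multiplying over the $L$ nodes of $H$ restores the two missing factors. Hence
$$\mathbb P(E(T,i,H))\le(s_i+s_{i+1})\,\omega'(T)\,\tilde\rho(J)^{1-2/L}.$$

Together with (4), (5) and (10), these bounds give $Q(r,x)\le Cx\hat\rho^{\,1-2/L}$. Taking a weighted geometric mean with (7),
$$Q(r,x)\le Cxe^{-cx/L}\hat\rho^{\,1-3/L}\le Cxe^{-cx/L}\sum_{|r'-r|\le Kx}\rho_{(r')}^{1-\varepsilon}.$$
The regular classes therefore contribute at most $CZ(1-\varepsilon)$ in total. With (8), we obtain
$$Q\le\lambda+C_\varepsilon\big(\rho_*^c+Z(1-\varepsilon)\big).$$
Since $\rho_*\le Z(1-\varepsilon)$ and $Q\le1$, the upper bound follows. ∎

### 6.5. Proofs of the applications

For disjoint $S,T$ and $\xi=1_S-1_T$, direct expansion gives
$$g(S,T,\bar d)=\sum_{i<j}\big[(\xi_i+\xi_j)_+\,q_{ij}+(\xi_i+\xi_j)_-\,p_{ij}\big].\tag{11}$$

**Proof of Corollary 4.3.** Condition (i) gives $\lambda\le2e^{-w}$. By Theorem 4.1 with $\varepsilon=1/2$ and Lemma 6.1(a), it suffices to show that $\sum_ke^{-\Phi([k])/8}\le Ce^{-cw}$.

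Put $\Gamma=\sqrt{wn}+w\ge3$. Condition (ii) extends to all disjoint nonempty $S,T$. Indeed, if one or two nodes lie outside $S\cup T$, then (11) is the average of its values at two pairs that partition $[n]$, the two nodes being placed on opposite sides.

Fix $k$, and use the rates of the cut $[k]$. For $S\subset[n]$, let
$$G(S)=\sum_{l\in S}b_l+\sum_{l\notin S}a_l,\qquad G=\min_SG(S)=\sum_l\min\{a_l,b_l\}.$$
By (1) and (11), $G(S)\ge Ng(S\setminus[k],[k]\setminus S,\bar d)\ge\Gamma$ whenever neither of $S$ and $[k]$ contains the other.

Suppose first that $G<\Gamma/3$, with the minimum attained at $S$. Then $S\neq[k]$, because
$$G([k])\ge N(n-1)\ge Ng(\{n\},\{1\},\bar d)\ge\Gamma.$$
If $S\subsetneq[k]$, then $G+b_n\ge G(S\cup\{n\})\ge\Gamma$. So every $b_l\ge b_n>2\Gamma/3$. This forces $S=\varnothing$ and
$$\Phi([k])=\sum_la_l=N\sum_{j\le k}\bar d_j\ge kw.$$
In the same way, $S\supsetneq[k]$ gives $\Phi([k])\ge(n-k)w$. These values of $k$ contribute at most $Ce^{-w/8}$.

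Suppose next that $G\ge\Gamma/3$. Let $n_k$ be the number of nodes with $\max\{a_l,b_l\}<1/2$. Such a node has $\nu(l)=k$ or $l\in\{k,k+1\}$, so $\sum_kn_k\le3n$. Either these nodes or the others account for half of $G$. By the Cauchy–Schwarz inequality,
$$\Phi([k])\ge\min\Big\{\frac G4,\frac{G^2}{4n_k}\Big\}\ge c\min\Big\{\sqrt n+w,\ \frac{wn}{n_k}\Big\}.$$
Since $e^{-cwn/n_k}\le Ce^{-cw/2}n_k/n$, the sum over these $k$ is also at most $Ce^{-cw}$. ∎

**Proof of Proposition 4.4.** Call the three groups $B$, $F$ and $A$, in increasing order of their parameters, and put $p=\kappa m^{-3/2}$. Pairs in $A\times B$ have edge probability $1/2$. Pairs in $F\times B$ have edge probability $p$, and pairs inside $F$ have edge probability $1-p$. All other pairs have upset probability $O(p^2)$. The claim about degrees follows.

In (11), at least $m$ pairs of $A\times B$ each contribute at least $1/2$, unless $\xi=s$ on $A$ and $\xi=-s$ on $B$ for some constant $s$.

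- If $s=-1$, the pairs inside $A$ contribute at least $m/2$.
- If $s=0$, some node of $F$ has $\xi_l\ne0$, and it contributes at least $m/2$.
- If $s=1$ and at least half of $F$ has $\xi_l\le0$, the pairs in $F\times B$ contribute at least $m^2p/2$.
- If $s=1$ and more than half of $F$ has $\xi_l=1$, the pairs inside $F$ contribute at least $m^2p/5$ for large $m$.

This proves the bound on $g$.

For the cut $B=[m]$, we have $1-f_l\le2m^2p^2$ on $F$, and $1-f_l=O(mp^2)$ elsewhere. So $\liminf\rho_m\ge e^{-2\kappa^2}$, and the lower bound of Theorem 4.1 applies. ∎

**Proof of Proposition 4.5.** Put $\delta=(\gamma\log n)^{-1/2}$ and $\varphi(t)=\log(1+e^{-t})$. Here $\nu(i)=n-i$, so $R=n$. We have $\mathbb P(d_l=0)\le\min\{2^{1-l},e^{-c/\delta}\}$, and the analogous bound holds for maximal degree. Hence $\lambda\to0$.

For the cut $[k]$ and a node $l$, write $s=n+1-k-l$. Apart from the omitted term $j=l$,
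$$-\log u_l=\sum_{h=s}^{s+k-1}\varphi(h\delta),\qquad-\log v_l=\sum_{h=1-s}^{n-k-s}\varphi(h\delta).$$
Assume that $\min\{k,n-k\}\ge\delta^{-2}$. Let $w_l=u_l$ if $s\ge1$ and $w_l=v_l$ otherwise, and let $w_l'$ be the other of the two numbers. Then $w_l\ge e^{-C/\delta}$. The omitted terms in $\sum_l\log w_l$ total $O(1/\delta)$, so
$$-\sum_l\log w_l=2\sum_{h\ge1}h\varphi(h\delta)+O(1/\delta)=(1+o(1))\frac{3\zeta(3)}{2\delta^2},$$
because $\int_0^\infty t\varphi(t)\,dt=3\zeta(3)/4$.

Let $K$ be a large constant. For $|s|\le K/\delta$, comparing the two sums gives $w_l'\le Cw_l$. For $|s|>K/\delta$, we have $w'_l\le2^{1-K/\delta}$, and $f_l/w_l=1+(1-w_l)w_l'/w_l$. Since $\sum_l(1-w_l)=O(\delta^{-2})$, it follows that $\sum_l\log(f_l/w_l)=O(1/\delta)$. Thus, uniformly over these $k$,
$$\rho_k=n^{-\gamma/\gamma_*+o(1)}.$$

For each of the remaining $O(\delta^{-2})$ values of $k$, at least $c/\delta$ nodes have $|s|\le1/\delta$ and $a_l,b_l\ge c$. So $\rho_k\le e^{-c/\delta}$ for these $k$. Therefore
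$$Z(1\pm\varepsilon)=n^{1-(1\pm\varepsilon)\gamma/\gamma_*+o(1)}+o(1),$$
and Corollary 4.2 with a small $\varepsilon$ completes the proof. ∎

## References

Bong, H. and Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. *Proc. 39th ICML*, PMLR 162.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* **21** 1400–1435.

Chen, M., Kato, K. and Leng, C. (2021). Analysis of networks via the sparse β-model. *J. R. Stat. Soc. Ser. B* **83** 887–910.

Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Subgraph counting estimation for the β-model in sparse networks. arXiv:2607.05273.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

Ford, L. R., Jr. (1957). Solution of a ranking problem from binary comparisons. *Amer. Math. Monthly* **64** 28–33.

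Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

Karger, D. R. (1999). A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM J. Comput.* **29** 492–514.

Mahadev, N. V. R. and Peled, U. N. (1995). *Threshold Graphs and Related Topics*. North-Holland, Amsterdam.

Rinaldo, A., Petrović, S. and Fienberg, S. E. (2013). Maximum likelihood estimation in the β-model. *Ann. Statist.* **41** 1085–1110.

Shao, M., Zhang, Y., Wang, Q., Zhang, Y., Luo, J. and Yan, T. (2021). L-2 regularized maximum likelihood for β-model in large and sparse networks. Preprint.

Vojnović, M. and Wang, Y. (2026). On maximum likelihood estimation in the β-model for random hypergraphs. arXiv:2610.34443.

Yan, T. and Xu, J. (2013). A central limit theorem in the β-model for undirected random graphs with a diverging number of vertices. *Biometrika* **100** 519–524.
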